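# Ignoring Decreasing Effects in the Presence of Cyclic Assignments: The Borders of the Metric-FF Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metric-FF planner relaxes a numeric task by ignoring decreasing effects. Hoffmann (2003) showed that this relaxation is adequate (admissible, informed, and polynomially decidable) for strongly monotonic tasks with acyclic assignment effects. He asked which cyclic assignments can be handled, and where exactly adequacy ends.

We show that the assignments of a strongly monotonic task may be cyclic, as long as they are linear in the variables of their own strongly connected component. Relaxed plan existence is then decidable with polynomially many arithmetic operations, and in polynomial time if all assignments are linear. In contrast, the problem becomes coNP-complete when tasks in linear normal form are allowed one assignment with any fixed nonlinear monotone right hand side. For arbitrary monotonic tasks it remains decidable, within the universal theory of the reals. These results classify the numeric languages that contain the additive linear normal form and whose right hand sides are each defined somewhere. Unless P = NP, exactly two of them are maximal among those for which the relaxation is adequate.

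## 1. Introduction

Plan existence with numeric state variables is undecidable (Helmert, 2002), so numeric planners take their guidance from relaxations. The relaxation behind Metric-FF (Hoffmann, 2003) discards every effect that would lower the value of a variable. Hoffmann calls a relaxation *adequate* if it preserves all plans, gives away no condition for free, and has a polynomial solvability test. His main theorem proves adequacy under five semantic conditions, called strong monotonicity, and one structural condition: the := effects must be acyclic. He leaves open which cycles can be admitted, and what the exact borders of adequacy are.

Cycles are difficult because values can converge. If $v$ starts at 0 and the only effect is $v := v/2+1$, then $v$ passes every number below 2 and never reaches 2. Forward iteration does not terminate on the goal $v\ge 2$. Setting $v$ to $\infty$ as soon as it grows gives the wrong answer.

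Later work has concentrated on the interval relaxation, which tracks both a lower and an upper bound for each variable. Aldinger, Mattmüller, and Göbelbecker (2015) give a polynomial test for it when the dependencies between variables are acyclic, and leave the cyclic case open. Scala, Haslum, Thiébaux, and Ramírez (2016) admit cycles and nonlinear expressions by rewriting assignments as additive effects. This is safe for pruning, but it relaxes the task further: in the example above, $v$ becomes unbounded. We keep Hoffmann's relaxation unchanged and decide it exactly.

We obtain four results.

- The relaxation is admissible and decidable for all monotonic tasks, without strong monotonicity or acyclicity (Theorem 1).
- Polynomially many arithmetic operations suffice for *cycle-linear* tasks, a class that strictly contains Hoffmann's. Polynomial time suffices for all tasks in linear normal form, whatever their cycles (Theorem 2).
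- One nonlinear assignment on a cycle makes the problem coNP-complete for tasks that are otherwise in linear normal form. This holds for every fixed nonlinear monotone right hand side (Theorem 3).
- For languages that contain the additive linear normal form, and whose right hand sides are each defined somewhere, we determine exactly when the relaxation is admissible and, assuming P ≠ NP, exactly when it is adequate (Theorem 4).

Section 2 fixes notation and recalls Hoffmann's theorem. Section 3 states the results, and points to related work as it arises. Section 4 presents the decision procedure, and Section 5 concludes. The proofs are in Appendix A.

## 2. Numeric State Variables

### 2.1 Tasks and Languages

A *task* $(V,P,A,I,G)$ has numeric variables $V=\{v^1,\dots,v^n\}$, propositions $P$, actions $A$, an initial state $I$, and a goal condition $G$. A state $s$ consists of a set $p(s)\subseteq P$ and a vector $v(s)\in\mathbb Q^n$. Vectors are compared componentwise.

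An *expression* is a formula built from variables and binary-encoded rationals with $+,-,*,/$. It is undefined wherever it divides by zero. A *constraint* compares two expressions by $<,\le,=,\ge$ or $>$, and holds if both are defined and the comparison is true. A *condition* is a set of propositions and constraints.

An *effect* $e=(v^i,\mathit{ass},\mathit{exp})$ has an operator $\mathit{ass}$ among :=, +=, −=, \*=, /=. Its *outcome* $f_e$ is the expression for the new value of $v^i$. For example, it is $\mathit{exp}$ for := and $v^i+\mathit{exp}$ for +=. An *action* has a precondition, an add list, a delete list, and at most one effect per variable. It is applicable if its precondition holds and all its outcomes are defined. Its effects occur simultaneously. A *plan* is a sequence of applicable actions leading from $I$ to a state that satisfies $G$.

An expression is *total* if it is defined on all of $\mathbb Q^n$. It is *monotone* if it is total and nondecreasing. It is *linear* if it is total and its value is a weighted sum of the variables plus a constant. A constraint is *upward closed* if, whenever it holds at $x\in\mathbb Q^n$, it holds at all rational $x'\ge x$.

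A *language* (*Cons*, *Eff-ass*, *Eff-rh*) lists the permitted constraints, operators, and right hand sides, over an infinite supply of variables. An *LNF expression* has the form $\sum_j c_jv^j+c$ with all $c_j>0$. The sum may be empty, and $c$ is arbitrary. *Linear normal form* (LNF) is the language with the constraints $\mathit{exp}\ge0$ and $\mathit{exp}>0$, the operators += and :=, and the right hand sides $\mathit{exp}$, where $\mathit{exp}$ ranges over the LNF expressions. Metric-FF transforms every linear task into LNF. We obtain *additive LNF* by removing the operator :=.

### 2.2 The Relaxation

**Definition 1** *Relaxed execution of an action has the same applicability test as real execution. It ignores the delete list, and an effect $e$ on $v^i$ changes the value $x_i$ to $\max(x_i,f_e(x))$. A* relaxed plan *is a plan under relaxed execution. RPLANSAT is the problem of deciding whether a given task has a relaxed plan.*

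The relaxation is *adequate* for a class of tasks if it has three properties.

1. *Admissibility:* every plan is a relaxed plan.
2. *Basic informedness:* the goal and each precondition hold after the empty relaxed plan exactly if they hold in $I$.
3. *Polynomiality:* RPLANSAT can be decided polynomially on the class. Membership in the class is a promise and need not be checked.

Basic informedness is immediate from Definition 1, for all tasks. Hoffmann calls a task *monotonic* if

(1) all constraints are upward closed, and

(2) all outcomes are monotone.

He calls it *strongly monotonic* if, in addition,

(3) $f_e-v^i$ is monotone for each effect $e$ on $v^i$ whose operator is not :=,

(4) every expression tends to $\infty$ in each of its variables, and

(5) every constraint is satisfiable.

The := effects are *acyclic* if there is no cycle in the graph with an edge from $v^j$ to $v^i$ whenever $v^j$ occurs in an assignment to $v^i$. His Theorem 2 says that the relaxation is adequate for strongly monotonic tasks with acyclic := effects.

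We distinguish two meanings of "polynomial". *Polynomial time* refers to Turing machines. *Polynomially many arithmetic operations* means that $+,-,*,/$ and comparisons of rationals have unit cost. A problem that is polynomial in the second sense lies in $\mathrm P^{\mathrm{PosSLP}}$ (Allender, Bürgisser, Kjeldgaard-Pedersen, & Miltersen, 2009). Here PosSLP asks whether a circuit over $0,1,+,-,*$ computes a positive integer. It is not known to be in P.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements. Both lie in PSPACE (Canny, 1988).

## 3. Relaxing Tasks with Cyclic Assignments

We first drop all conditions that serve only efficiency. We then identify a tractable class, show that nonlinear cycles are hard, and combine these results into a classification of languages.

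### 3.1 Weak Monotonicity

Relaxed execution sees an outcome only where it exceeds the current value. This suggests a weaker form of condition (2).

**Definition 2** *A task is* weakly monotonic *if all its constraints are upward closed and, for each effect $e$ on a variable $v^i$, the outcome $f_e$ is total and $\max(x_i,f_e(x))$ is nondecreasing in $x$.*

**Theorem 1** *For weakly monotonic tasks, and in particular for monotonic tasks, the relaxation is admissible and basically informed, and RPLANSAT is in $\forall\mathbb R$.*

The proof, in Appendix A.2, certifies unsolvability by giving upper bounds that no relaxed action can exceed. Such certificates are familiar from monotone polynomial systems (Etessami & Yannakakis, 2009). Two further issues arise here. It matters whether a bound is attained. Also, the bounds may be irrational, while monotonicity and definedness are promised only at rational points.

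### 3.2 Cycle-Linear Tasks

Some effects can be handled by jumping to $\infty$. For the others we have to compute limits.

**Definition 3** *An effect $e$ on $v^i$ is* accelerating *if $f_e$ is total and $\max(0,f_e(x)-x_i)$ is nondecreasing in $x$.*

**Definition 4** *Consider a task in which some effects are marked. Its* dependency graph *has an edge from $v^j$ to $v^i$ whenever $v^j$ occurs in the outcome of an unmarked effect on $v^i$. The task is* cycle-linear *if the following holds.*

*(a) All constraints are upward closed.*

*(b) All marked effects are accelerating.*

*(c) The outcome of each unmarked effect on $v^i$ is monotone. Moreover, it is linear in the variables of the strongly connected component of $v^i$, for all fixed values of the other variables.*

Cycle-linear tasks are weakly monotonic. A strongly monotonic task becomes cycle-linear by marking all effects other than assignments, provided its assignments are linear within their components. Acyclic assignments meet this requirement trivially, because they contain no variable of their own component.

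**Theorem 2** *The relaxation is adequate for cycle-linear tasks, in the following sense.*

1. Admissibility: *every plan is a relaxed plan.*
2. Basic informedness: *the goal and each precondition hold after the empty relaxed plan exactly if they hold in $I$.*
3. Polynomiality: *given the marking, RPLANSAT can be decided with polynomially many arithmetic operations. If all unmarked effects have linear outcomes, it can be decided in polynomial time.*

The algorithm is described in Section 4 and verified in Appendix A. Conditions (4) and (5) play no role. Constraints and marked effects may be nonlinear even in the polynomial time case. Leaving all effects unmarked gives the following for the language that Metric-FF uses.

**Corollary 1** *RPLANSAT is in P for LNF tasks, with no restriction on the := effects.*

The distinction between operations and time is already needed in Hoffmann's setting. His proof treats the evaluation of an expression as a cheap step, but a chain of nonlinear assignments can produce exponentially long numbers.

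**Proposition 1** *RPLANSAT is PosSLP-hard for strongly monotonic tasks with acyclic := effects.*

So his theorem has to be read in terms of arithmetic operations, unless PosSLP is in P. By Theorem 2, RPLANSAT on his class and RPLANSAT on the cycle-linear tasks are both equivalent to PosSLP under polynomial time Turing reductions.

### 3.3 One Nonlinear Assignment

One might hope that mildly curved assignments are also tractable on cycles. This fails for every choice of curve.

**Theorem 3** *Fix any monotone expression $\mathit{exp}$ that is not linear. RPLANSAT is coNP-complete for tasks that are in LNF except for a single effect $(z,:=,\mathit{exp})$. It is coNP-hard even without propositions and preconditions, with only := effects, and with the goal $t-1\ge0$ for a single variable $t$.*

For $\mathit{exp}=y*y*y$ the hard tasks are strongly monotonic. Acyclicity therefore cannot simply be deleted from Hoffmann's theorem.

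The proof is in Appendix A.3. Two assignments to one variable compute a maximum in the relaxation. Linear assignments can thus build a convex function of $t$ that follows the parabola $t^2$, and that dips below it only at encodings of satisfying assignments of a formula. Every nonlinear monotone expression is strictly concave somewhere, and we use this to subtract $t^2$. The result is fed back into $t$, which gets stuck before 1 exactly if the formula is satisfiable.

The idea that one concave direction suffices for hardness goes back to Pardalos and Vavasis (1991), who proved this for quadratic programming. Recursions that alternate an extremum with a sum to produce exponentially many linear pieces appear in the work of Allamigeon, Benchimol, Gaubert, and Joswig (2018); see also Hrubeš and Yehudayoff (2020). Kaul and Végh (2026) analyze such a recursion through distances to lattices, as we do with ours.

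### 3.4 Numeric Languages

We say that the relaxation is admissible, or adequate, for a language if it is so for the class of all tasks in that language. In this subsection, adequacy requires polynomial time.

**Theorem 4** *Let $\mathcal L$ be a language that contains additive LNF and in which every right hand side is defined at some point.*

1. *The relaxation is admissible for $\mathcal L$ if and only if all constraints of $\mathcal L$ are upward closed and one of the following holds.*

   *(A) The only operator is +=, and every right hand side $\mathit{exp}$ is total with $\max(0,\mathit{exp})$ nondecreasing.*

   *(B) The operators are += and :=, and every right hand side is monotone.*

2. *Suppose the relaxation is admissible for $\mathcal L$. In case (A), and in case (B) with only linear right hand sides, RPLANSAT for $\mathcal L$ is in P. Otherwise it is coNP-hard and in $\forall\mathbb R$.*

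Thus, if P ≠ NP, exactly two of these languages are maximal among those for which the relaxation is adequate. Both allow all upward closed constraints. The first has += with all right hand sides described in (A). The second has += and := with all monotone linear right hand sides. Within the stated range of languages, this answers Hoffmann's question about the exact borders.

## 4. Solving Relaxed Tasks

### 4.1 Boxes

A *cut* is a nonempty downward closed subset of $\mathbb Q$. Its *bound* $m$ is its supremum. A cut is *closed* if it equals $\{q: q\le m\}$ with $m\in\mathbb Q$. It is *open* if it equals $\{q:q<m\}$ with $m\in\mathbb R$. It is *infinite* if it equals $\mathbb Q$. A *box* is a product $D=D_1\times\dots\times D_n$ of cuts.

Given $M\subseteq P$ and a box $D$, a condition is *enabled* in $(M,D)$ if its propositions are in $M$ and each of its constraints holds somewhere in $D$. An action is enabled if its precondition is. The pair $(M,D)$ is an *invariant* if

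- $p(I)\subseteq M$ and $v(I)\in D$, and
- each enabled action has its add list in $M$, and satisfies $f_e(D)\subseteq D_i$ for each of its effects $e$ on a variable $v^i$.

From now on, "reachable" refers to relaxed execution from $I$. Let $M^*$ be the set of propositions that are true in some reachable state. Let $D^*$ be the set of rational vectors that lie below the vector of some reachable state.

**Lemma 1** *In a weakly monotonic task, any finitely many reachable states are dominated by one reachable state. The set $D^*$ is a box, and $(M^*,D^*)$ is the least invariant. A relaxed plan exists if and only if the goal is enabled in $(M^*,D^*)$.*

Questions about a box can be answered along a single curve that approaches its upper corner.

**Lemma 2** *Let $D$ be a box whose finite bounds are rational. Each of the following takes polynomially many arithmetic operations, and polynomial time if the bounds are given in binary.*

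*(a) Deciding whether an upward closed constraint holds somewhere in $D$.*

*(b) Deciding whether an accelerating effect $e$ on $v^i$ has $f_e(x)>x_i$ for some $x\in D$.*

*(c) Computing the least cut that contains $g(D)$, for a monotone expression $g$. Its bound is rational or infinite.*

### 4.2 The Decision Procedure

Let $E$ be a set of unmarked effects and $Z$ a set of variable indices. We write $\mathrm{cl}(E,Z)$ for the least box $D$ such that $v(I)\in D$, $D_i=\mathbb Q$ for all $i\in Z$, and $f_e(D)\subseteq D_i$ for each $e\in E$ on a variable $v^i$.

**Lemma 3** *In a cycle-linear task, $\mathrm{cl}(E,Z)$ exists and its finite bounds are rational. It can be computed with polynomially many arithmetic operations, and in polynomial time if all unmarked effects have linear outcomes.*

We find the bounds by linear programming, one component at a time. A separate propagation then determines which bounds are attained. For $v:=v/2+1$, started at 0, the program yields the bound 2 and the propagation leaves the cut open.

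The use of linear programming for maxima of monotone linear maps is classical in Markov decision processes (d'Epenoux, 1963). In program analysis, Gawlitza and Seidl (2012) solve more general monotone systems by strategy iteration, with an exponential bound on the number of steps.

The complete procedure is shown in Figure 1.

```
M := p(I);  B := ∅;  Z := ∅
loop
    D  := cl(unmarked effects of the actions in B, Z)
    B' := the actions enabled in (M, D)
    Z' := Z ∪ { i : some action in B' has a marked effect e on v^i
                    with f_e(x) > x_i for some x in D }
    if B' = B and Z' = Z then
        succeed if G is enabled in (M, D), otherwise fail
    endif
    B := B';  Z := Z';  M := p(I) ∪ the add lists of the actions in B
endloop
```

Figure 1: Deciding RPLANSAT for a cycle-linear task.

## 5. Conclusion and Outlook

We have seen that the cost of ignoring decreasing effects depends on the assignments that lie on cycles. Linear ones can be handled exactly by linear programming. A single nonlinear one can encode unsatisfiability. Monotonicity alone still guarantees decidability.

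Several questions remain open.

- For monotonic tasks with many nonlinear assignments, RPLANSAT is coNP-hard, PosSLP-hard, and in $\forall\mathbb R$. What is its exact complexity?
- Theorem 4 covers the languages that contain additive LNF. Which other languages admit an adequate relaxation?
- On nonlinear tasks the interval relaxation differs from the one studied here, and we make no claim about it. Do the same methods apply?
- We have not implemented Figure 1. Does exact detection of converging variables pay off as a dead end test during search?

## Appendix A. Proofs

We treat boxes first, then the upper bounds, the hardness results, and the classification.

### A.1 Boxes and Closures

**Proof of Lemma 1:** Write $s\le s'$ if $p(s)\subseteq p(s')$ and $v(s)\le v(s')$. By Definition 2, an action that is applicable in $s$ is applicable in every $s'\ge s$, and the two relaxed successors are ordered in the same way. Also, every relaxed successor of $s$ dominates $s$.

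So if the sequences $\pi$ and $\pi'$ lead from $I$ to $s$ and $s'$, then their concatenation is executable and leads to a state that dominates both. This proves the first claim. It follows that $D^*$ is the product of its projections, and hence a box. It also follows that a condition is enabled in $(M^*,D^*)$ exactly if it holds in some reachable state. This proves the last claim.

Let $a$ be enabled in $(M^*,D^*)$, let $e$ be an effect of $a$ on $v^i$, and let $x\in D^*$. Choose a reachable state that satisfies the precondition of $a$ and has a vector $x'\ge x$. After applying $a$, the add list is true and $v^i$ has the value
$$\max(x'_i,f_e(x'))\ge\max(x_i,f_e(x))\ge f_e(x).$$
Thus $(M^*,D^*)$ is an invariant. Every invariant contains all reachable states, by induction on the number of steps. So it contains $(M^*,D^*)$. □

We use the following representation throughout. Applying the usual rules for fractions, without cancelling, gives each expression a numerator polynomial $N$ and a denominator polynomial $Q$. Let $W$ be the product of the numerators of all subexpressions that occur as divisors. The expression is defined exactly where $W\ne0$. There we have $Q\neq 0$, and the value is $N/Q$. Since expressions are formulas, these polynomials have polynomial degree and circuits of polynomial size.

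A constraint comparing $\mathit{exp}$ with $\mathit{exp}'$ then takes the form
$$W\neq0\ \wedge\ \operatorname{sign}R\in\Sigma,\qquad \Sigma\subseteq\{-1,0,1\}, \tag{6}$$
where $N,Q,W$ belong to $\mathit{exp}-\mathit{exp}'$ and $R=NQ$.

For a box with bounds $m_i$ and a vector $r$ of positive reals, define the *probe* $x^r(\varepsilon)$, for $\varepsilon>0$, by
$$x^r(\varepsilon)_i=\begin{cases}m_i & D_i\text{ closed},\\ m_i-r_i\varepsilon & D_i\text{ open},\\ r_i/\varepsilon& D_i\text{ infinite}.\end{cases}$$
Along a probe, $N,Q,W,R$ are Laurent polynomials in $\varepsilon$ with polynomially many terms. Their coefficients are computed from $m$ and $r$ with polynomially many operations. For binary rational inputs, the bit lengths stay polynomial. The sign of a Laurent polynomial for small $\varepsilon$ is the sign of its lowest nonzero coefficient, or 0 if it has none.

**Proof of Lemma 2:** Take $r=(1,\dots,1)$. For rational $\varepsilon$ the probe lies in $D$. It grows as $\varepsilon$ decreases, and it eventually dominates every point of $D$. So an upward closed constraint holds somewhere in $D$ exactly if it holds on the probe for all small $\varepsilon$. This proves (a). It also proves (b), since $f_e>v^i$ is upward closed for accelerating $e$.

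For (c), the values of $g$ on the probe generate the same cut as $g(D)$. They are given by a rational function of $\varepsilon$ with rational coefficients, which does not decrease as $\varepsilon$ decreases. If this function is constant, the cut is closed. Otherwise the function takes each value only finitely often, and so it does not attain its limit at $0$. The cut is then open or infinite. The limit is read off the lowest terms of $N$ and $Q$. □

The next proof uses the theorem of Tardos (1986). It states that a rational linear program can be solved, or found infeasible, with a number of arithmetic operations that is polynomial in the encoding length of its constraint matrix. This number does not depend on the right hand side or the objective. (The algorithm rounds only numbers whose magnitude is bounded in terms of the matrix, which can be done by binary search. See also Vavasis & Ye, 1996.)

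**Proof of Lemma 3:** Divide the variables into blocks. If all unmarked outcomes are linear, use a single block. Otherwise use the strongly connected components of the dependency graph, in topological order.

We compute the cuts block by block. Assume that the cuts of the earlier blocks are known. Assume also that they are contained in the corresponding cuts of every box that meets the requirements on $\mathrm{cl}(E,Z)$. Let $C$ be the next block.

*The form of the effects.* Let $e\in E$ affect a variable of $C$. Write $x=(x_C,y)$. By Definition 4(c), $f_e$ is linear in $x_C$ for each $y$. For $y\le y'$, the difference $f_e(x_C,y')-f_e(x_C,y)$ is linear in $x_C$ and nonnegative everywhere, so its weights vanish. Any two vectors $y$ have a common upper bound. Hence the weights of $f_e$ do not depend on $y$, and
$$f_e(x)=\sum_{j\in S_e}w_{e,j}\,x_j+g_e(y),\qquad S_e\subseteq C,\quad w_{e,j}>0 .$$
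Here $g_e(y)=f_e(0,y)$ is monotone and involves only earlier blocks. We obtain the weights by evaluating $f_e$ at $0$ and at the unit vectors, so they have polynomial bit length. By Lemma 2 we compute the least cut $K_e$ that contains the values of $g_e$ on the earlier cuts. Let $b_e$ be its bound.

*The bounds.* Put $s_i=\infty$ for $i\in Z$, and $s_i=v^i(I)$ otherwise. Consider the following system over $(\mathbb R\cup\{\infty\})^C$:
$$\mu_i\ge s_i\quad(i\in C),\qquad \mu_i\ge b_e+\sum_{j\in S_e}w_{e,j}\,\mu_j\quad(e\in E\text{ on }v^i,\ i\in C). \tag{7}$$
By the Knaster–Tarski theorem it has a least solution, which we call $\mu$.

For $i\in C$, let $C_i$ be the least set that contains $i$ and, with each $k$, contains $S_e$ for all $e\in E$ on $v^k$. Form the linear program that minimizes the $i$th unknown subject to the inequalities in (7) whose left side is indexed by $C_i$. Declare it infeasible if it contains an infinite constant.

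If $\mu_i$ is finite, then so are all $\mu_k$ with $k\in C_i$, and they form a feasible point. Conversely, any feasible point extended by $\infty$ solves (7), and so it dominates $\mu$. Therefore $\mu_i$ is the optimum of the program, or $\infty$ if the program is infeasible.

The matrix has polynomial encoding length, so Tardos's theorem applies. In the case of a single block, the constants $b_e=f_e(0)$ also have polynomial length, and the program is solved in polynomial time.

*Attainment.* Let $H$ be the least subset of $\{i\in C:\mu_i<\infty\}$ that contains such an index $i$ whenever

- $\mu_i=s_i$, or
- some $e\in E$ on $v^i$ has $K_e$ closed, has $S_e\subseteq H$, and satisfies its inequality in (7) with equality.

It is computed in at most $|C|$ passes. Let $D_i$ be the cut with bound $\mu_i$ that is closed exactly if $i\in H$.

These cuts meet the requirements. The initial value lies in $D_i$ by the first rule. For $x\in D$, an effect $e\in E$ on $v^i$, and finite $\mu_i$, we have
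$$f_e(x)\le b_e+\sum_{j\in S_e} w_{e,j}\mu_j\le\mu_i .$$
Equality throughout forces $g_e(y)=b_e$, and $x_j=\mu_j$ for all $j\in S_e$. The second rule then gives $i\in H$.

Now let $D'$ be any box that meets the requirements. It contains the earlier cuts, and its coordinates can be chosen independently. Taking suprema shows that its bounds on $C$ solve (7), and hence they dominate $\mu$. By induction over the two rules, $\mu_i\in D'_i$ for all $i\in H$. So $D_i\subseteq D'_i$ for all $i\in C$. □

### A.2 Relaxation Adequacy

Basic informedness holds for all tasks. For admissibility in a weakly monotonic task, we show by induction along a plan that the relaxed state dominates the real state. If it does so before a step, then the next action is also applicable in the relaxed state. With real vector $x$ and relaxed vector $x'\ge x$, each effect $e$ on $v^i$ satisfies
$$f_e(x)\le\max(x_i,f_e(x))\le\max(x'_i,f_e(x')).$$
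So domination persists, and the goal holds at the end. It remains to prove the complexity claims.

**Proof of Theorem 2:** In Figure 1, the sets $B$, $Z$, $M$, and $D$ can only grow. So there are at most $|A|+n+1$ iterations. Lemmas 2 and 3 bound the cost of each. The box is recomputed from $v(I)$ in every iteration, so bit lengths do not accumulate.

We claim that, at all times, the actions in $B$ are enabled in $(M^*,D^*)$, and $D^*_i=\mathbb Q$ for all $i\in Z$. Assume this at the start of an iteration. Then $M\subseteq M^*$. Also $D\subseteq D^*$, because $D^*$ meets the requirements that define the closure. Hence the actions in $B'$ are enabled in $(M^*,D^*)$.

Suppose that $i$ enters $Z'$ through an action $a$, an effect $e$, and a point $x$ with $f_e(x)-x_i=\delta>0$. By Lemma 1, some reachable state dominates $x$ and satisfies the precondition of $a$. From there, $a$ can be applied forever. Since $e$ is accelerating, each application raises $v^i$ by at least $\delta$. So $D_i^*=\mathbb Q$, which proves the claim.

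At termination, $B$ is the set of actions enabled in $(M,D)$. Their add lists lie in $M$. Their unmarked effects on $v^i$ map $D$ into $D_i$, by the definition of the closure. Each of their marked effects on $v^i$ either has $i\in Z$, or satisfies $f_e(x)\le x_i$ on $D$. So $(M,D)$ is an invariant contained in $(M^*,D^*)$. By Lemma 1 the two are equal, and the answer is correct. □

For Theorem 1 we need a way to force closed bounds to be rational.

**Lemma 4** *In a weakly monotonic task, let $m_i$ be the bounds of $D^*$. The closed coordinates can be ordered so that each of them satisfies $m_i=v^i(I)$ or $m_i=f_e(z)$. In the second case, $e$ is an effect on $v^i$, we have $z_j=m_j$ on some set $J$ of earlier closed coordinates, and $z_j=0$ elsewhere.*

**Proof:** By Lemma 1, one action sequence attains all closed bounds. Order the closed coordinates by the time at which they first do so. Suppose $v^i$ first attains $m_i$ when an effect $e$ is applied at a vector $x$. Put $J=\{j:x_j=m_j\}$. All coordinates in $J$ are closed and earlier, and $i\notin J$.

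Let $x'$ be a rational vector that agrees with $x$ on $J$ and satisfies $x_j<x'_j<m_j$ elsewhere. By weak monotonicity and invariance,
$$m_i=\max(x_i,f_e(x))\le\max(x_i',f_e(x'))\le m_i .$$
Since $x'_i<m_i$, this gives $f_e(x')=m_i$. So the polynomial $N-m_iQ$ of $f_e$ vanishes on the rational points of a nonempty open part of the subspace $\{z:z_j=m_j\text{ for }j\in J\}$. It therefore vanishes on the whole subspace. As $f_e$ is total, it equals $m_i$ at every rational point there. □

**Proof of Theorem 1:** A problem is in $\exists\mathbb R$ if its positive instances have certificates, consisting of bits and real numbers, that can be checked with polynomially many arithmetic operations (Erickson, van der Hoog, & Miltzow, 2020). We give such certificates for the absence of a relaxed plan.

*The certificate.* It specifies:

- a set $M\supseteq p(I)$, and a set $B$ of actions whose add lists lie in $M$;
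- the type of each cut $D_i$, and a real bound $m_i$ for each cut that is not infinite;
- for the closed bounds, an order and equations as in Lemma 4;
- for the goal, and for the precondition of each action outside $B$, either one of its propositions that is not in $M$, or one of its constraints, which is to be *excluded*.

We check that $v(I)\in D$ and that the equations hold. By induction along the order, the equations make all closed bounds rational, so $D$ is a box.

For each effect $e$ of an action in $B$, on a variable $v^i$ whose cut is not infinite, we also exclude an *escape constraint*. It is $f_e>m_i$ if $D_i$ is closed, and $f_e\ge m_i$ if $D_i$ is open. It has the form (6) with $R=(N-m_iQ)Q$.

It remains to verify that no excluded constraint holds anywhere in $D$. Once this is done, $(M,D)$ is an invariant in which the goal is not enabled, and by Lemma 1 there is no relaxed plan. Conversely, if there is no relaxed plan, then $(M^*,D^*)$ provides all the data above.

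*Verifying an exclusion.* Let $L$ be the real affine subspace in which the closed coordinates equal their bounds. Its rational points are dense in it. Every excluded constraint is upward closed within $D$. For escape constraints this is because, on $D$, we may replace $f_e$ by $\max(x_i,f_e)$.

Call an excluded constraint *stable* unless it is the escape constraint of an open cut. For the same reason as before, a stable constraint is upward closed within the larger set $\{x\in\mathbb Q^n:x_j\le m_j\text{ for all closed }j\}$.

We claim that an excluded constraint, written as in (6), holds nowhere in $D$ if and only if one of the following is true.

(α) For some $r>0$ and all small $\varepsilon$, both $W$ and $R$ are nonzero at $x^r(\varepsilon)$, and the sign of $R$ there is not in $\Sigma$.

(β) The constraint is stable, and for all small $\varepsilon$ it fails at the point of $L$ whose non-closed coordinates all equal $1/\varepsilon$.

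Both can be checked from Laurent coefficients, with $r$ added to the certificate. So the claim completes the proof.

Suppose the constraint holds at $x\in D$. Under (α), choose $\varepsilon$ so small that the probe exceeds $x$ strictly in all non-closed coordinates. By continuity, a nearby rational point of $L$ lies in $D$, dominates $x$, and violates the constraint. Under (β), the point for a small rational $\varepsilon$ dominates $x$ and violates the constraint. Both contradict upward closure.

Suppose now that the constraint holds nowhere in $D$, and assume first that $RW$ is not identically zero on $L$. The points $x^r(1)$ with $r>0$ fill a nonempty open subset of $L$, so we can choose $r$ with $RW\ne0$ at $x^r(1)$. Along this probe, $R$ and $W$ are nonzero Laurent polynomials, and they have constant nonzero signs for small $\varepsilon$. If the sign of $R$ were in $\Sigma$, a nearby rational point of $D$ would satisfy the constraint. So (α) holds.

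If $RW$ vanishes on $L$, there are two cases. Either $W$ vanishes on $L$. Or $R$ vanishes on $L$ while $W$ is nonzero at some point of $D\cap L$, and then $0\notin\Sigma$. In both cases the constraint fails throughout $L$. It cannot be the escape constraint of an open cut, since for those $W$ has no rational zero and $0\in\Sigma$. So (β) holds. □

### A.3 Hardness

**Proof of Proposition 1:** Take a PosSLP circuit. Represent the value of each gate as a quotient $p/q$ with $|p|\le1$ and $0<q\le1$. The constants 0 and 1 become $(0,1)$ and $(1,1)$. A product becomes $(p_1p_2,\,q_1q_2)$. A sum or difference becomes $((p_1q_2\pm p_2q_1)/2,\ q_1q_2/2)$.

This yields a circuit whose gates are constants, products, and halved sums or differences. All its values lie in $[-1,1]$. Its final numerator has the sign of the original output.

For each gate $g$, introduce variables $g^+$ and $g^-$, initially $-1$. Their intended values are $g$ and $-g$. Each gets one action, with no precondition and a single assignment. A constant gate is assigned its intended values. For $g=(a+b)/2$ we use $g^\pm:=(a^\pm+b^\pm)/2$. For $g=(a-b)/2$ we use $g^\pm:=(a^\pm+b^\mp)/2$. For $g=ab$ we use
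$$g^+:=\tfrac1{24}\big[(a^++b^++1)^3+(a^-+b^-+1)^3+(a^++b^--1)^3+(a^-+b^+-1)^3\big],$$
and for $g^-$ the same expression with $b^+$ and $b^-$ exchanged. At the intended values, the bracket equals $6(a+b)^2-6(a-b)^2=24ab$.

The goal is $p^+>0$, where $p$ is the final numerator. All right hand sides are monotone and diverge in their variables. The task is thus strongly monotonic, and its assignments are acyclic. By monotonicity, no variable ever exceeds its intended value. Executing the actions in circuit order attains all intended values. So a relaxed plan exists exactly if the output is positive. □

Theorem 3 rests on two lemmas. The first extracts a concave parabola from an arbitrary nonlinear expression.

**Lemma 5** *Let $f$ be a monotone expression in $k$ variables that is not linear. There are $p,d\in\mathbb Q^k$ with all $d_j>0$, and positive rationals $\alpha,\beta,\kappa,h_0$, such that*
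$$|f(p+sd)-f(p)-\alpha s+\beta s^2|\le\kappa s^3\qquad\text{for all rational }s\in[0,h_0].$$

**Proof:** As a rational function, $f$ has a Hessian that is not identically zero. So the Hessian is nonzero at some rational point $p_0$. Its quadratic form there is nonzero on some positive rational vector $d$.

Put $g(s)=f(p_0+sd)$. This rational function is nondecreasing on $\mathbb Q$, so it has no real pole after cancellation. Hence $g'\ge0$ on $\mathbb R$. Also $g''(0)\ne0$.

Suppose $g''\ge0$ everywhere. Then $g'$ is nondecreasing and nonnegative, so it has a finite limit at $-\infty$. Being a rational function, it has the same limit at $+\infty$. So $g'$ is constant, a contradiction.

Thus $g''(s_0)<0$ for some rational $s_0$. Since $g'\ge0$ and $g'$ is strictly decreasing near $s_0$, we have $g'(s_0)>0$. Take $p=p_0+s_0d$, $\alpha=g'(s_0)$, and $\beta=-g''(s_0)/2$, and apply Taylor's theorem. □

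The second lemma reads the binary digits of a number using only maxima and averages. For $t\in[0,1]$, let $\delta_k(t)\in[0,1]$ be the distance from $2^kt$ to the nearest even integer.

**Lemma 6** *Define $\mathit{ev}_0=0$, $\mathit{od}_0=2t-1$, and*
$$\mathit{ev}_{k+1}=\max(\mathit{ev}_k,\mathit{od}_k),\qquad \mathit{od}_{k+1}=\tfrac12(\mathit{ev}_k+\mathit{od}_k)+4^{-k-1}.$$
*Then, for all $t\in[0,1]$,*
$$\mathit{ev}_k=t^2-4^{-k}\delta_k^2,\qquad \mathit{od}_k=t^2-4^{-k}(1-\delta_k)^2 .$$

**Proof:** For $k=0$ we have $\delta_0=t$, and both formulas hold. In general, $\delta_{k+1}=2\min(\delta_k,1-\delta_k)$, which gives the formula for $\mathit{ev}_{k+1}$. It also gives $1-\delta_{k+1}=|1-2\delta_k|$. The formula for $\mathit{od}_{k+1}$ then follows from
$$\tfrac12\big(\delta_k^2+(1-\delta_k)^2\big)=\tfrac14(1-2\delta_k)^2+\tfrac14 . \qquad □$$

**Proof of Theorem 3:** *Hardness.* Let $\varphi$ be a nonempty set of clauses over $q_1,\dots,q_\ell$, each with one to three literals. We build a task that has a relaxed plan exactly if $\varphi$ is unsatisfiable.

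Give the literal $q_j$ the score $\delta_{4j}(t)$, and give $\neg q_j$ the score $1-\delta_{4j}(t)$. Let $S_c(t)$ be the sum of the squared scores in clause $c$.

Suppose that $b\in\{0,1\}^\ell$ satisfies $\varphi$, and put $t^*=\sum_jb_j16^{-j}\le1/15$. Then $16^jt^*$ is an even integer plus $b_j$ plus a remainder in $[0,1/15)$. So every true literal scores more than $14/15$, and $S_c(t^*)>17/20$ for all $c$.

Suppose instead that $\varphi$ is unsatisfiable. For any $t\in[0,1]$, make $q_j$ true exactly if $\delta_{4j}(t)>1/2$. False literals score at most $1/2$. So $S_c(t)\le3/4$ for some $c$.

For a literal $l$ over $q_j$, put $\omega_l=256^j$. Let $X_l$ be $\mathit{ev}_{4j}$ if $l$ is positive, and $\mathit{od}_{4j}$ otherwise. Put $\omega_c=\sum_{l\in c}\omega_l\le 3\cdot256^\ell$. By Lemma 6,
$$U_c:=\frac{4/5+\sum_{l\in c}\omega_lX_l}{\omega_c}=t^2+\frac{4/5-S_c(t)}{\omega_c}.$$
With $U=\max_cU_c$ and $\eta=1/(60\cdot256^\ell)$, we obtain
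$$\begin{aligned}U(t^*)&\le (t^*)^2-\eta &&\text{if }\varphi\text{ is satisfiable},\\ U(t)&\ge t^2+\eta\ \text{ for all }t\in[0,1]&&\text{otherwise.}\end{aligned}\tag{8}$$

Let $f$ be the function computed by $\mathit{exp}$, with variables $y_1,\dots,y_k$. Take its constants from Lemma 5, which do not depend on $\varphi$. Put $h=\min(h_0,\beta\eta/(2\kappa))$ and $\gamma=\beta h/\alpha$. The task has one action for each of the following effects, and no preconditions.

1. $\mathit{od}_0:=2t-1$. (The variable $\mathit{ev}_0$ stays at 0.)
2. For $i=0,\dots,4\ell-1$: $\ \mathit{ev}_{i+1}:=\mathit{ev}_i$, $\ \mathit{ev}_{i+1}:=\mathit{od}_i$, and $\mathit{od}_{i+1}:=\frac12\mathit{ev}_i+\frac12\mathit{od}_i+4^{-i-1}$.
3. For each clause $c$: $\ u:=(4/5+\sum_{l\in c}\omega_lX_l)/\omega_c$.
4. For $j=1,\dots,k$: $\ y_j:=p_j+hd_j\,t$.
5. $z:=\mathit{exp}$.
6. $t:=\gamma\big((z-f(p))/(\beta h^2)+u\big)$.

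All effects except the one in item 5 can be written in LNF.

For rational $\tau\in[0,1]$, define a vector $Y(\tau)$ as follows. Set $t=\tau$ and $\mathit{ev}_0=0$. Then give each remaining variable, in the order listed, the maximum of its right hand sides. The vector $Y(\tau)$ is nondecreasing in $\tau$. The initial state is $Y(0)$, and the goal is $t-1\ge0$. The task can be written down in polynomial time.

At $Y(\tau)$ we have $u=U(\tau)$ and $z=f(p+h\tau d)$. By Lemma 5, the right hand side in item 6 evaluates to
$$\Phi(\tau)=\tau+\gamma\big(U(\tau)-\tau^2+\theta\big),\qquad|\theta|\le\kappa h/\beta\le\eta/2 .$$

If $\varphi$ is satisfiable, then (8) gives $\Phi(t^*)<t^*$. So no effect increases any variable at $Y(t^*)$. Since $Y(0)\le Y(t^*)$, monotonicity keeps all reachable states below $Y(t^*)$. Hence $t\le1/15$ forever, and there is no relaxed plan.

If $\varphi$ is unsatisfiable, consider any reachable state with $t=\tau\in[0,1)$. Executing items 1 to 5 in order leads to a state that dominates $Y(\tau)$. Item 6 then gives $t\ge\Phi(\tau)\ge\tau+\gamma\eta/2$. Finitely many such rounds reach the goal.

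*Membership.* We show that the absence of a relaxed plan is in NP. Guess the discrete part of the certificate from the proof of Theorem 1. What remains is a system of conditions on the bounds $m$.

Consider a linear constraint $w\cdot x+b\ge0$ or $w\cdot x+b>0$, with $w\ge0$. It holds nowhere in $D$ exactly if no coordinate with positive weight is infinite and $w\cdot m+b\le0$. The last inequality must be strict when the constraint uses $\ge$ and all those coordinates are closed. The same description covers the escape constraints of linear effects, with $b-m_i$ in place of $b$.

So all conditions on $m$ are linear, except those that come from the effect on $z$. These form an existential formula $\psi$ of fixed size in at most $k+1$ of the bounds.

Introduce an unknown $\sigma$. Require each strict linear inequality to hold with slack at least $\sigma$, and add $\sigma>0$ to $\psi$. We must now decide whether a rational polyhedron has a point whose projection to at most $k+2$ coordinates satisfies $\psi$.

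A rational polyhedron is generated by points and rays of polynomial bit length (Schrijver, 1986, Theorem 10.2). By Carathéodory's theorem, each point of the projection is generated by the projections of at most $k+3$ of them. Guess these points and rays, and check that they belong to the polyhedron and its recession cone, respectively. Whether some convex combination of the points plus some nonnegative combination of the rays satisfies $\psi$ is an existential sentence with a fixed number of variables and fixed degree. Such sentences can be decided in polynomial time (Renegar, 1992). □

### A.4 Numeric Languages

**Proof of Theorem 4:** 1. Suppose that all constraints are upward closed and that (A) or (B) holds. Then every task of $\mathcal L$ is weakly monotonic, and Theorem 1 gives admissibility.

For the converse, note the following. For any rational $x\le x'$, additive LNF contains an action *lower* that adds the constants $x_j-x'_j$ to the variables. Started at $x'$, it leads to $x$ under real execution, and it stays at $x'$ under relaxed execution. In each case below, *lower* followed by at most one further action is a plan but not a relaxed plan. The variable $z$ is fresh.

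- *A constraint holds at $x$ but not at $x'\ge x$.* Use it as the goal.
- *A right hand side $\mathit{exp}$ is undefined at $x'$.* It is defined somewhere, so its polynomial $W$ is nonzero. Hence it is defined at some rational $x\le x'$. Use the effect $(z,+{=},\mathit{exp})$ and the empty goal. The action is inapplicable in the relaxed run.
- *A total right hand side has $\max(0,\mathit{exp}(x))>\max(0,\mathit{exp}(x'))$ for some $x\le x'$.* Start with $z=0$. Use $(z,+{=},\mathit{exp})$ and the goal $z\ge\mathit{exp}(x)$.
- *The operator := is present, and a total right hand side has $\mathit{exp}(x)>\mathit{exp}(x')$ for some $x\le x'$.* Start with $z=\mathit{exp}(x')$. Use $(z,:=,\mathit{exp})$ and the goal $z\ge\mathit{exp}(x)$.
- *The operator −= is present.* Start with $y=z=0$, lower $y$ to $-1$, and subtract $y$ from $z$. The goal is $z\ge1$.
- *The operator \*= or /= is present.* Start with $z=0$, lower $z$ to $-1$, and multiply or divide it by $-1$. The goal is $z\ge1$.

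Every way of violating the stated conditions falls under one of these cases.

2. In case (A), all effects are accelerating, and we mark all of them. In case (B) with linear right hand sides, all outcomes are monotone and linear, and we mark none. Either way, Theorem 2 gives a polynomial time algorithm.

In case (B) with a nonlinear right hand side, $\mathcal L$ contains the hard tasks of Theorem 3 for that expression. Theorem 1 gives the upper bound. □
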